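\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}

\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmin}{\underline{\lambda}}
\newcommand{\lmax}{\bar{\lambda}}
\newcommand{\ts}{\tau_\star}
\newcommand{\avg}{\frac1N\sum_{i}}

\title{Asynchronous Distributed Learning Attains\\ the Exact Error Floor at the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
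\maketitle

\begin{abstract}
We study strongly convex learning over a network of $N$ agents that exchange quantized messages and activate at random. Their gradients may be biased and heavy-tailed, with errors of size $\tau$ in $r$-th moment, $1\le r\le2$. Let $\lmin$ be the strong convexity modulus, $\kappa$ the condition number and $p$ the smallest activation probability. The guarantee of Bastianello, Rikos and Johansson for this set-up has a time constant of order at least $\kappa/p$ and an error floor of at least $\tau/(p\lmin)$. We reduce the time constant to order $\sqrt\kappa+(1+\sqrt{\kappa/N})/p$ and, simultaneously, the floor to exactly $\tau/\lmin$. For $r>1$ the excess over the floor decays geometrically with this time constant. For $r=1$ there is an additional term of order $\log k/k$ at iteration $k$. A lower bound valid for all randomized algorithms shows that the floor cannot be reduced, and that the time constant is optimal up to a constant factor.
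\end{abstract}

\section{Introduction}\label{sec:intro}
Agents that train a model over a peer-to-peer network rarely work in ideal conditions. Their links carry quantized messages, they compute at different speeds, and their gradients are inexact. Bastianello, Rikos and Johansson \cite{source} handle the three difficulties together, by alternating local gradient steps with \textit{finite-time, quantized coordination} (FTQC). Their main result, \cite[Proposition~1]{source}, only requires the gradient errors to have expected norm at most $\tau$, so it allows both bias and infinite variance.

A guarantee of this type is described by two numbers. The \textit{time constant} is the number of iterations over which the effect of the initial condition shrinks by a fixed factor. The \textit{error floor} is the distance from the solution that remains in the limit. In \cite{source} they are at least $(\kappa+1)/(2p)$ and $\tau/(p\lmin)$ (see Section~\ref{subsec:comparison}). A single slow agent thus degrades both. In this paper we determine the best value of each, and attain the two with one algorithm.

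Later work on quantized coordination includes a linearized ADMM \cite{han} and a method with Nesterov momentum \cite{wu}. The latter has time constant $\sqrt\kappa$, for synchronous agents with exact gradients. The closest results come from two other lines of research.

The first is \textit{accelerated variance reduction} \cite{katyusha,ssnm,adiana}. Random activation can be viewed as an unbiased compressor with variance parameter $1/p-1$. The analysis of ADIANA \cite{adiana} by He, Huang and Yuan \cite{he} then gives the time constant $\sqrt\kappa+(1+\sqrt{\kappa/N})/p$ for exact gradients. They also prove a lower bound for linear-span methods with worst-case compressors. We therefore do not claim the error-free rate as new. Accelerated variance reduction with zero-mean noise is studied in \cite{kulunchakov}.

The second is \textit{acceleration with biased gradients}. Several classical bounds exhibit error accumulation \cite{devolder,vasin}. For absolute errors, however, acceleration is known to be compatible with the error level of gradient descent; see \cite{daspremont,gurbuzbalaban} and the account in \cite{gaucher}. These results use an approximation of the full gradient at each step, with errors bounded in norm or in energy.

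The two lines do not combine directly. A fast asynchronous method multiplies a fresh gradient by the inverse of the activation probability and subtracts a stored one. Each error is thus magnified and enters with both signs. Moreover, the analysis of these methods rests on variances, which here may be infinite. To our knowledge, no earlier result attains the optimal asynchronous rate together with the exact floor, even for bounded errors.

We offer the following contributions:
\begin{enumerate}
\item We design an accelerated algorithm that uses one gradient per active agent and one FTQC call per iteration. If the errors have a moment of any order $r>1$, it converges at the optimal rate to the floor $\tau/\lmin$, with constant one, plus a quantization term. With only a first moment, as in \cite{source}, the constant is $1+\eta$ for any chosen $\eta\in(0,1]$, at the price of a slowdown of at most $1/\eta$ (Proposition~\ref{pr:main}).
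\item We give variants with zooming-in quantization that remove both the quantization term and $\eta$ from the limit, and keep the optimal time constant (Corollary~\ref{cor:zoom}).
\item We prove a matching lower bound for all randomized algorithms, with no span assumption (Proposition~\ref{pr:lower}).
\end{enumerate}

\section{Problem Formulation}\label{sec:problem}
Each of the $N$ nodes of a graph $\mathcal G=(\mathcal V,\mathcal E)$ is an agent with a private cost $f_i:\R^n\to\R$. The agents seek to agree on
\begin{equation}\label{eq:problem}
x^*=\operatorname*{arg\,min}_{x\in\R^n}\ \sum_{i=1}^N f_i(x).
\end{equation}
We keep the standing assumptions of \cite{source}.

\begin{assumption}[Network]\label{as:network}
$\mathcal G$ is a connected, undirected graph.
\end{assumption}

\begin{assumption}[Costs]\label{as:costs}
Every $f_i$ is $\lmin$-strongly convex and has a $\lmax$-Lipschitz gradient. We write $\kappa=\lmax/\lmin$.
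\end{assumption}

The design must respect three constraints, also taken from \cite{source}:
\begin{enumerate}
\item \textit{Quantized communications}: messages lie on the grid $\Delta\Z^n$. We denote by $q(\cdot)$ the rounding to the nearest grid point, whose error has norm at most $\gamma=\sqrt n\,\Delta/2$.
\item \textit{Stochastic gradients}: agent $i$ can only evaluate an approximation $\hat\nabla f_i$ of $\nabla f_i$, which need not be unbiased.
\item \textit{Asynchrony}: at each iteration agent $i$ is active with probability $p_i\in(0,1]$, and only then computes a gradient. All agents take part in the coordination. We write $p=\min_i p_i$.
\end{enumerate}
The agents start from a common point $x_0$, which one FTQC call can provide, and we set $R=\norm{x_0-x^*}$.

\section{Algorithm Design}\label{sec:algorithm}
We describe in turn the coordination step, the algorithm, and its variants with decreasing quantization level.

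\subsection{Finite-time, quantized coordination}
We quantize the local vectors \textit{before} averaging them. The coordination then adds no error, by the following standard fact (cf.\ \cite{lynch}).

\begin{lemma}[Exact FTQC]\label{lem:ftqc}
Let Assumption~\ref{as:network} hold, and let agent $i$ hold $s_i\in\Delta\Z^n$. Given a breadth-first spanning tree, all agents can compute $\avg s_i$ exactly in at most $2\operatorname{diam}(\mathcal G)$ rounds, using messages in $\Delta\Z^n$.
\end{lemma}

Indeed, partial sums stay on the grid, so they can be passed up the tree and the total passed back down. A tree is not essential. The average lies in $(\Delta/N)\Z^n$, so any scheme with error below $\Delta/(2N)$ in each coordinate recovers it by rounding.

\subsection{Algorithm}
Fix $\eta\in(0,1]$ and define
\begin{equation}\label{eq:T}
T_\eta=\max\left\{\sqrt{\frac\kappa\eta},\ \frac1{\eta p},\ \frac1p\sqrt{\frac{\kappa}{\eta N}}\right\},\qquad T=T_1 .
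\end{equation}
Note that $T_\eta\le T/\eta$. The parameters of Algorithm~\ref{alg:main} are
\begin{equation}\label{eq:parameters}
\theta=\frac1{32T_\eta},\quad \nu=\frac{\eta p}8,\quad \omega=\min\left\{\frac12,\frac\eta{Np}\right\},\quad
a=2\theta\left(1-\omega+\frac\omega\nu\right),\quad b=\omega\left(1-\frac{2\theta}\nu\right).
\end{equation}
They do not depend on $\tau$ or $R$. By Lemma~\ref{lem:ftqc}, all agents hold identical copies of the estimate $x_k$ and of $\bar c=\avg c_i$.

\begin{algorithm}[!ht]
\caption{Proposed algorithm}\label{alg:main}
\begin{algorithmic}[1]
\Require $x_0$, $\eta$, the quantization level $\Delta$, and the parameters \eqref{eq:parameters}.
\Statex // start-up: iterations $0,\dots,K-1$, until every agent has been active
\State at its first activation, agent $i$ sets $c_i=q\big(\hat\nabla f_i(x_0)/\lmin\big)$ and feeds $c_i$ and a flag to the FTQC
\State the agents thus learn $K$ and $\bar c$; they set $x_k=x_0$ for $k\le K$, and $y_i=w_i=x_0$
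\For{$k=K,K+1,\dots$ each agent $i$}
\Statex\hspace{\algorithmicindent}// local update
\State $v_i=ax_k+bw_i+(1-a-b)y_i$
\If{agent $i$ is active}
\State $s_i=q\Big(\frac1{p_i}\big(\hat\nabla f_i(v_i)/\lmin+x_k-v_i-c_i\big)\Big)$
\State $c_i\gets c_i+\nu s_i$ and $w_i\gets w_i+\frac{\nu}{p_i}(v_i-w_i)$
\Else
\State $s_i=0$
\EndIf
\Statex\hspace{\algorithmicindent}// coordination
\State obtain $\bar s=\avg s_i$ by FTQC
\State $x_{k+1}=x_k-\theta(\bar c+\bar s)$, and then $\bar c\gets\bar c+\nu\bar s$
\State $y_i\gets v_i+\frac a{1-\omega}(x_{k+1}-x_k)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}[Origin of the ingredients]
The memory $c_i$ is that of DIANA and ADIANA \cite{diana,adiana}. The pull towards $w_i$ is the negative momentum of Katyusha \cite{katyusha}, with one anchor per agent as in \cite{ssnm}. The analysis removes the strongly convex part from the costs, as in \cite{shifted}.
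\end{remark}

\begin{remark}[Why is the floor exact?]
The memory stores each scaled gradient error $\eps$ together with the current estimate. The extra variance due to asynchrony is then governed by $\norm{x_k-x^*+\eps}^2$, rather than by $\norm{\eps}^2$. This is precisely the slack in the inequality $-2\ip{x_k-x^*}{\eps}\le\norm{x_k-x^*}^2+\norm\eps^2$ that produces the floor, so the variance is absorbed at no cost.
\end{remark}

\subsection{Zooming-in quantization}
As in \cite{source}, the effect of quantization can be removed by shrinking $\Delta$. When the errors have a moment of order $r>1$, it suffices to use the level $\Delta_k=(1-\theta)^{2k}\Delta$ at iteration $k$ of Algorithm~\ref{alg:main}. For $r=1$ we also send $\eta$ to zero. To do so without losing speed, Algorithm~\ref{alg:zoom} alternates fast runs with accurate ones. It uses the constants
\[
C_r=(2\kappa)^{r/2}(2N)^{1/16},\qquad M=\ln(4C_1),\qquad k_0=\lceil72\,TM\rceil .
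\]

\begin{algorithm}[!ht]
\caption{Proposed algorithm (zooming-in quantization)}\label{alg:zoom}
\begin{algorithmic}[1]
\Require $x^{(0)}=x_0$ and the initial level $\Delta$.
\For{stage $j=0,1,\dots$}
\State set the quantization level to $\Delta\exp(-2^{j+1}M)$
\State run Algorithm~\ref{alg:main} from $x^{(j)}$ for $2^jk_0$ iterations, with $\eta=1$
\State restart it from the result for $2^jk_0$ iterations, with $\eta=\eta^{(j)}:=(j+1)2^{-j}$, to obtain $x^{(j+1)}$
\EndFor
\Statex \textbf{Output} after $k$ iterations: $\hat x_k=x^{(j)}$, where $j$ is the number of completed stages.
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:convergence}
Let $\xi_{i,k}\in\{0,1\}$ indicate whether agent $i$ is active at iteration $k$. Let $e_{i,k}$ be the error $\hat\nabla f_i-\nabla f_i$ that it commits at its query point if it is. Let $\F_k$ be the $\sigma$-algebra generated by all activations and errors before iteration $k$.

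\begin{assumption}[Set-up]\label{as:setup}
For every $k$:
\begin{enumerate}
\item[(i)] the $\xi_{i,k}$, $i\in\mathcal V$, are independent Bernoulli variables with means $p_i$, and are jointly independent of $(\F_k,e_{1,k},\dots,e_{N,k})$;
\item[(ii)] $\E[\norm{e_{i,k}}^r\mid\F_k]\le\tau^r$ for all $i$, where $r\in[1,2]$ and $\tau\ge0$ are fixed.
\end{enumerate}
\end{assumption}

For $r=1$ this is \cite[Assumption~3]{source}, except that the joint law of the activations is not specified there; dependent activations are covered in Remark~\ref{rem:unknown}. The errors may be biased, correlated across agents, and adapted to the past. We write
\[
\ts=\tau/\lmin,\qquad \sigma=\ts+\gamma,\qquad
\bar\eta(2)=1,\qquad \bar\eta(r)=\Big(\frac{r-1}{12}\Big)^{1/(r-1)}\ \text{ for } 1<r<2 .
\]
Our main result is the following; its proof is in Appendix~\ref{app:main}.

\begin{proposition}[Convergence of Algorithm~\ref{alg:main}]\label{pr:main}
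Under Assumptions~\ref{as:network}--\ref{as:setup}, the estimates of Algorithm~\ref{alg:main} satisfy the following for all $k\ge0$.
\begin{enumerate}
\item[(a)] If $r=1$, then for every $\eta\in(0,1]$
\[
\E\norm{x_k-x^*}\le C_1\,e^{-k/(36T_\eta)}R+(1+\eta)\,\sigma .
\]
\item[(b)] If $r\in(1,2]$ and $\min\{\eta,\kappa^{-1/2}\}\le\bar\eta(r)$, then
\[
\E\norm{x_k-x^*}^r\le C_r\,e^{-k/(32T_\eta)}R^r+\sigma^r .
\]
\end{enumerate}
\end{proposition}

Neither floor depends on the activation probabilities, the graph or $\lmax$. In (b) one can always take $\eta=\bar\eta(r)$, so that $T_\eta/T$ is bounded in terms of $r$ alone. One can take $\eta=1$ if $r=2$ or $\kappa\ge\bar\eta(r)^{-2}$.

The next result, proved in Appendix~\ref{app:zoom}, describes the effect of zooming in.

\begin{corollary}[Convergence with zooming-in quantization]\label{cor:zoom}
Let Assumptions~\ref{as:network}--\ref{as:setup} hold, and let $\gamma$ and $\sigma$ refer to the initial level $\Delta$.
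\begin{enumerate}
\item[(a)] If $r=1$, then with $\ell_k=1+k/(2k_0)$ Algorithm~\ref{alg:zoom} satisfies
\[
\E\norm{\hat x_k-x^*}\le4C_1\,e^{-k/(292T)}(R+4\gamma)+\left(1+\frac{16\log_2(2\ell_k)}{\ell_k}\right)\frac{\tau}{\lmin}.
\]
\item[(b)] Under the conditions of Proposition~\ref{pr:main}(b), Algorithm~\ref{alg:main} with levels $\Delta_k=(1-\theta)^{2k}\Delta$ satisfies
\[
\E\norm{x_k-x^*}^r\le C_r\,e^{-k/(32T_\eta)}(R^r+2\sigma^r)+\left(\frac\tau{\lmin}\right)^r .
\]
\end{enumerate}
In both cases the limit superior of the expected error is at most $\tau/\lmin$.
\end{corollary}

\begin{remark}[Unknown or dependent activations]\label{rem:unknown}
Unlike the method of \cite{source}, Algorithm~\ref{alg:main} uses $\lmin$, $N$, $p$ and, at agent $i$, $p_i$. The probabilities can be dispensed with. Tune the algorithm as if all $p_i$ were $1$, and complete a step only once every agent has computed its gradient. The floors of Proposition~\ref{pr:main} are unchanged, and for fixed $\eta$ the time constant is $O(\sqrt\kappa\ln(2N)/p)$. This remains true if the activation vectors are i.i.d.\ in time but have arbitrarily dependent entries. See Appendix~\ref{app:unknown}.
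\end{remark}

\section{Optimality and Comparison}\label{sec:optimality}

\subsection{Lower bound}
Consider any randomized method in which, at each iteration, every active agent evaluates $\hat\nabla f_i$ at one point. The points may depend in any way on the activations and on the gradients that all agents computed at earlier iterations. After $k$ iterations the method returns an arbitrary function $\hat x$ of what it has seen. Communication is unrestricted, and all parameters may be known. The following is proved in Appendix~\ref{app:lower}.

\begin{proposition}[Lower bound]\label{pr:lower}
Fix $N\ge2$, $\kappa\ge2$, the probabilities $p_i$, $R\ge\ts$ and $k\ge0$. There is a dimension $n$ with the following property. For every method, there are quadratic costs satisfying Assumption~\ref{as:costs} with $\norm{x_0-x^*}=R$, and constant errors of norm $\tau$, such that for all $r\in[1,2]$
\[
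\E\norm{\hat x-x^*}^r\ge e^{-8-8k/T}\,(R^r-\ts^r)+\ts^r .
\]
\end{proposition}

Hence the floor in Corollary~\ref{cor:zoom} is exact and its time constant is of optimal order. In particular, for $r\in(1,2]$ and $R>\ts$, the minimax value of $\E\norm{\hat x-x^*}^r$ over problems of arbitrary dimension is
\[
(\tau/\lmin)^r+\exp\big(-\Theta(k/T)\big)\qquad\text{as }k\to\infty,
\]
where the constants in $\Theta$ depend only on $r$.

\subsection{Comparison with earlier guarantees}\label{subsec:comparison}
For a step-size $\alpha$, the bound of \cite[Proposition~1]{source} contracts by $\chi=(1-p+p\zeta^2)^{1/2}$ per iteration, where $\zeta=\max\{|1-\alpha\lmin|,|1-\alpha\lmax|\}$. Its floor per agent, without quantization, is $\sqrt{p_{\max}/p}\;\alpha\tau/(1-\chi)$, where $p_{\max}=\max_ip_i$. By Jensen's inequality $\chi\ge1-p+p\zeta$, so
\[
1-\chi\le p(1-\zeta)\le p\min\{\alpha\lmin,\ 2/(\kappa+1)\}.
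\]
This gives the first row of Table~\ref{tab:comparison}, for every step-size. Under the same first-moment condition, Corollary~\ref{cor:zoom}(a) divides the floor by at least $\sqrt{p_{\max}}/p^{3/2}$. It divides the time constant by a factor of order at least $\min\{\kappa,\sqrt{\kappa N},\sqrt\kappa/p\}$.

\begin{table}[!ht]
\centering
\caption{Guarantees as $\Delta\to0$. Time constants are given up to constant factors.}\label{tab:comparison}
\begin{tabular}{lcccc}
\hline
Result & Random activation & Gradient errors & Time constant & Floor\\ \hline
\cite{source} & yes & first moment & $\ge\kappa/p$ & $\ge\sqrt{p_{\max}/p}\;\tau/(p\lmin)$\\
\cite{wu} & no & none & $\sqrt\kappa$ & --\\
\cite{adiana,he} & as a compressor & none & $T$ & --\\
Corollary~\ref{cor:zoom}(a) & yes & first moment & $T$ & $\tau/\lmin$\\
Proposition~\ref{pr:lower} (any method) & yes & constant & $\ge T$ & $\ge\tau/\lmin$\\ \hline
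\end{tabular}
\end{table}

\section{Conclusions}
In the set-up of \cite{source}, asynchrony need not increase the asymptotic error, even when the gradients are biased and heavy-tailed and the algorithm runs at the optimal accelerated rate. Two questions remain. For $r=1$ we approach the exact floor at rate $\log k/k$, and we do not know whether the optimal geometric rate is possible in that case. Also, as in \cite{source}, our bounds count iterations, and we have not optimized the number of bits per message.

\appendices

\section{Proof of Proposition~\ref{pr:main}}\label{app:main}

\subsection{Notation and parameters}
Translate so that $x^*=0$. A bar denotes an average over the agents. Let $g_i^*=\nabla f_i(0)/\lmin$, so that $\sum_ig_i^*=0$, and let
\[
h_i(x)=\frac{f_i(x)-f_i(0)}{\lmin}-\ip{g_i^*}{x}-\frac12\norm x^2 .
\]
Each $h_i$ is convex, $\kappa$-smooth and nonnegative, with $h_i(0)=0$. For such a function, \cite[Theorem~2.1.5]{nesterov} gives, for all $v,w$,
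\begin{equation}\label{eq:smooth}
\frac1{2\kappa}\norm{\nabla h_i(w)-\nabla h_i(v)}^2\le h_i(w)-h_i(v)-\ip{\nabla h_i(v)}{w-v}\le\frac\kappa2\norm{w-v}^2 .
\end{equation}

From \eqref{eq:T}--\eqref{eq:parameters} we have $\theta\le\eta p/32=\nu/4$, and
\begin{equation}\label{eq:identities}
b\ge\frac\omega2,\qquad 1-a-b=(1-2\theta)(1-\omega),\qquad b+\frac\omega\nu(1-\nu)=(1-2\theta)\frac\omega\nu .
\end{equation}
Define $\beta=\theta\kappa a/(1-\omega)$ and $\delta=\theta\big(2+4/(Np)\big)$. Since $\theta^2\kappa\le\min\{\eta,\eta Np^2\}/1024$ and $\omega Np=\min\{Np/2,\eta\}$,
\begin{equation}\label{eq:beta}
\beta\le2\theta^2\kappa+\frac{4\theta^2\kappa\omega}\nu\le\frac{\omega Np}{256}+\frac{\omega Np}{32}\le\frac{\omega Np}6\le\frac\eta6 .
\end{equation}
Both $\theta$ and $\theta/(Np)$ are at most $\min\{\eta,\kappa^{-1/2}\}/32$, so
\begin{equation}\label{eq:delta}
\delta\le\tfrac3{16}\min\{\eta,\kappa^{-1/2}\}.
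\end{equation}

Fix an iteration $k\ge K$. We drop the index $k$ and mark updated quantities by $+$. Let $u_i=\nabla h_i(v_i)$. Then
\begin{equation}\label{eq:message}
s_i=\frac{\xi_i}{p_i}\,(g_i^*+u_i+d_i-c_i),\qquad d_i=x+\eps_i ,
\end{equation}
where the \textit{total error} $\eps_i$ is $e_i/\lmin$ plus $p_i$ times the rounding error. It is determined by $\F_k$ and $e_i$, whether or not the agent is active. With $t_i=\norm{\eps_i}\le\norm{e_i}/\lmin+\gamma$, Minkowski's inequality gives $\E[t_i^r\mid\F_k]\le\sigma^r$.

We split the memory as $c_i=g_i^*+m_i+z_i$ and introduce a scalar $H_i\ge0$, as follows. At iteration $K$,
\[
(w_i,m_i,z_i,H_i)=\big(x_0,\ \nabla h_i(x_0),\ x_0+\eps_i^0,\ h_i(x_0)\big),
\]
where $\eps_i^0=c_i-\nabla f_i(x_0)/\lmin$ is the start-up error. Afterwards, consistently with the algorithm,
\begin{equation}\label{eq:memory}
(w_i,m_i,z_i,H_i)^+=\Big(1-\frac{\nu\xi_i}{p_i}\Big)(w_i,m_i,z_i,H_i)+\frac{\nu\xi_i}{p_i}\big(v_i,u_i,d_i,h_i(v_i)\big).
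\end{equation}
Thus $(w_i,m_i,H_i)$ is always a convex combination of triples $(w,\nabla h_i(w),h_i(w))$. Averaging the left inequality in \eqref{eq:smooth} over this combination, and using the convexity of $\norm\cdot^2$, gives
\begin{equation}\label{eq:anchor}
h_i(v_i)\le H_i+\ip{u_i}{v_i-w_i}-\frac1{2\kappa}\norm{u_i-m_i}^2 .
\end{equation}
Our Lyapunov function is $W=(\norm x^2+P+Z)^{1/2}\ge\norm x$, where
\[
P=\frac{2\theta}{aN}\sum_i\Big((1-\omega)h_i(y_i)+\frac\omega\nu H_i\Big),\qquad
Z=\frac{4\theta^2}{\nu N^2}\sum_i\frac{\norm{z_i}^2}{p_i}.
\]

\subsection{One iteration}
We write $\E_\xi$ for the expectation over the current activations, with the state and the errors fixed. By Assumption~\ref{as:setup}(i), this is the conditional expectation given $\F_k$ and the current errors.

Let $g=\bar c+\bar s$ and $D=x^+-x=-\theta g$. By the right inequality in \eqref{eq:smooth},
\begin{equation}\label{eq:Q}
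0\le\frac{2\theta(1-\omega)}{aN}\sum_ih_i\Big(v_i+\frac{aD}{1-\omega}\Big)\le Q(D):=\frac{2\theta(1-\omega)}{aN}\sum_ih_i(v_i)+2\theta\ip{\bar u}D+\beta\norm D^2 .
\end{equation}
Therefore
\[
(W^+)^2\le U(\eps):=\norm{x+D}^2+Q(D)+\frac{2\theta\omega}{a\nu N}\sum_iH_i^++Z^+ .
\]
Through \eqref{eq:message} and \eqref{eq:memory}, we regard $U$ as a function of an arbitrary $\eps=(\eps_1,\dots,\eps_N)$.

\begin{lemma}\label{lem:step}
Let $\Lambda=\sqrt{1+\eta}$. For all $\eps,\eps'\in\R^{nN}$, with $t_i=\norm{\eps_i}$,
\begin{equation}\label{eq:second}
\E_\xi U(\eps)\le W^2+\frac\theta N\sum_i\Big(2W(t_i-W)+\delta(t_i-W)^2\Big).
\end{equation}
Moreover, for every $S\ge0$ and every outcome of the activations,
\begin{equation}\label{eq:lipschitz}
\sqrt{U(\eps)+S^2}\le\sqrt{U(\eps')+S^2}+\frac{\Lambda\theta}N\sum_i\frac{\xi_i}{p_i}\norm{\eps_i-\eps_i'} .
\end{equation}
\end{lemma}

\textit{Proof.} By \eqref{eq:message} and the independence of the activations, $\tilde g:=\E_\xi g=\bar u+\bar d$ and
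\[
\Sigma:=\E_\xi\norm{g-\tilde g}^2\le\frac2{N^2}\sum_i\frac{\norm{u_i-m_i}^2+\norm{d_i-z_i}^2}{p_i}.
\]
Since $\E_\xi H_i^+=(1-\nu)H_i+\nu h_i(v_i)$,
\begin{align}
\E_\xi U={}&\norm x^2-2\theta\ip x{\tilde g}+\theta^2\Big((1+\beta)\norm{\tilde g}^2-2\ip{\bar u}{\tilde g}\Big)+(1+\beta)\theta^2\Sigma\notag\\
&+\frac{2\theta}{aN}\sum_i\Big(h_i(v_i)+\frac\omega\nu(1-\nu)H_i\Big)+\E_\xi Z^+ .\label{eq:expand}
\end{align}
We bound three of these terms. First, as $\beta\le1/2$,
\begin{equation}\label{eq:first-term}
(1+\beta)\norm{\tilde g}^2-2\ip{\bar u}{\tilde g}=2\ip{\bar d}{\tilde g}-(1-\beta)\norm{\tilde g}^2\le2\norm{\bar d}^2\le\frac2N\sum_i\norm{d_i}^2 .
\end{equation}
Second, convexity gives $h_i(v_i)\le h_i(y_i)+\ip{u_i}{v_i-y_i}$ and $h_i(v_i)\le\ip{u_i}{v_i}$. Add these two inequalities and \eqref{eq:anchor} with weights $1-a-b$, $a$ and $b$. By the definition of $v_i$,
\[
h_i(v_i)\le(1-a-b)h_i(y_i)+bH_i+a\ip{u_i}x-\frac b{2\kappa}\norm{u_i-m_i}^2 .
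\]
By \eqref{eq:identities} and \eqref{eq:beta}, $\theta b/(a\kappa)\ge\theta^2\omega/(2\beta)\ge3\theta^2/(Np)$. Using \eqref{eq:identities} again,
\begin{equation}\label{eq:second-term}
\frac{2\theta}{aN}\sum_i\Big(h_i(v_i)+\frac\omega\nu(1-\nu)H_i\Big)\le(1-2\theta)P+2\theta\ip{\bar u}x-\frac{3\theta^2}{N^2}\sum_i\frac{\norm{u_i-m_i}^2}{p_i}.
\end{equation}
Third, \eqref{eq:memory} gives the identity
\[
\E_\xi\norm{z_i^+}^2=(1-\nu)\norm{z_i}^2+\nu\norm{d_i}^2-\nu(1-\nu/p_i)\norm{d_i-z_i}^2 .
\]
Since $\nu\ge2\theta$ and $\nu/p_i\le1/4$,
\begin{equation}\label{eq:third-term}
\E_\xi Z^+\le(1-2\theta)Z+\frac{4\theta^2}{N^2p}\sum_i\norm{d_i}^2-\frac{3\theta^2}{N^2}\sum_i\frac{\norm{d_i-z_i}^2}{p_i}.
\end{equation}
Insert \eqref{eq:first-term}--\eqref{eq:third-term} in \eqref{eq:expand}. The two negative sums absorb $(1+\beta)\theta^2\Sigma$, because $2(1+\beta)\le3$. Recalling that $d_i=x+\eps_i$, we obtain
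\[
\E_\xi U\le(1-2\theta)W^2+\frac\theta N\sum_i\Big(-2\ip x{\eps_i}+\delta\norm{x+\eps_i}^2\Big).
\]
As $\delta\le1$ and $\norm x\le W$, the $i$-th summand is at most
\[
2(1-\delta)Wt_i+\delta W^2+\delta t_i^2=2Wt_i+\delta(t_i-W)^2 .
\]
This proves \eqref{eq:second}.

Next, \eqref{eq:Q} holds for every $D\in\R^n$. Hence $Q(D)$ equals $\beta\norm{D+\theta\bar u/\beta}^2$ plus a nonnegative constant. It follows that $U(\eps)+S^2$ is a nonnegative term independent of $\eps$, plus the squared norm of the vector with blocks
\[
x+D,\qquad\sqrt\beta\,(D+\theta\bar u/\beta),\qquad\frac{2\theta}{N\sqrt{\nu p_i}}\,z_i^+\quad(i\in\mathcal V).
\]
Let $J_i=\theta\xi_i\norm{\eps_i-\eps_i'}/(Np_i)$ and $J=\sum_iJ_i$. Replacing $\eps'$ by $\eps$ moves $D$ by at most $J$, and the block of agent $i$ by $2\sqrt{\nu/p_i}\,J_i$. The whole vector therefore moves by at most $(1+\beta+4\nu/p)^{1/2}J\le\Lambda J$. The triangle inequality gives \eqref{eq:lipschitz}. \hfill$\square$

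\subsection{Recursion for the moments}
Estimate \eqref{eq:second} is accurate for moderate errors, while \eqref{eq:lipschitz} grows only linearly in large ones. For $1<r<2$ we choose the better one at each scale $S$ and integrate over the scales, in the manner of real interpolation \cite{bergh}.

\begin{lemma}\label{lem:moments}
With $\theta'=\theta(1-\delta/2)\ge1/(36T_\eta)$,
\begin{equation}\label{eq:r1}
\E_\xi W^+\le(1-\theta')W+\theta'(1+\eta)\,\avg t_i .
\end{equation}
Under the conditions of Proposition~\ref{pr:main}(b),
\begin{equation}\label{eq:rr}
\E_\xi(W^+)^r\le(1-\theta)W^r+\theta\,\avg t_i^r .
\end{equation}
\end{lemma}

\textit{Proof.} For $r=2$, \eqref{eq:rr} follows from \eqref{eq:second}, since $2W(t-W)+\delta(t-W)^2\le t^2-W^2$.

For the other cases, fix $S>0$ and put $\Phi=\sqrt{W^2+S^2}$. Let $\eps'$ be obtained from $\eps$ by setting some blocks to zero, chosen independently of the activations. Take expectations in \eqref{eq:lipschitz}, use $\sqrt{U(\eps')+S^2}\le\Phi+(U(\eps')-W^2)/(2\Phi)$, and apply \eqref{eq:second} to $\eps'$. The best choice of blocks yields
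\begin{equation}\label{eq:master}
\E_\xi\sqrt{(W^+)^2+S^2}\le\Phi+\frac\theta N\sum_i\min\left\{\frac{W(t_i-W)+\frac\delta2(t_i-W)^2}\Phi,\ \ \Lambda t_i-\Big(1-\frac\delta2\Big)\frac{W^2}\Phi\right\}.
\end{equation}

\textit{Case $r=1$.} Keep the second entry of the minimum and let $S\to0$. By \eqref{eq:delta}, $\Lambda\le1+\eta/2\le(1+\eta)(1-\delta/2)$ and $\theta'\ge29\theta/32\ge1/(36T_\eta)$. This gives \eqref{eq:r1}.

\textit{Case $1<r<2$.} By \eqref{eq:delta}, $\delta^{r-1}\le(r-1)/12$. Let $\pi$ be the measure on $(0,\infty)$ with density proportional to $S^{r-2}$, normalized by $\int(\sqrt{1+S^2}-S)\,d\pi=1$. The integral converges because $1<r<2$. By scaling, and then by differentiation, for all $\lambda>0$
\begin{equation}\label{eq:mixture}
\int\big(\sqrt{\lambda^2+S^2}-S\big)\,d\pi=\lambda^r,\qquad\int\frac{\lambda}{\sqrt{\lambda^2+S^2}}\,d\pi=r\lambda^{r-1}.
\end{equation}
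Both identities also hold for $\lambda=0$. Since $\sqrt{\lambda^2+S^2}-S\ge\lambda\min\{1,\lambda/S\}/(1+\sqrt2)$, the first one implies
\begin{equation}\label{eq:min-integral}
\int\min\{1,\lambda/S\}\,d\pi\le\tfrac52\lambda^{r-1}.
\end{equation}
For $t=t_i$, the minimum in \eqref{eq:master} is at most $W(t-W)/\Phi+X_t(S)$, where
\[
X_t(S)=\min\left\{\frac{\delta(t-W)^2}{2\Phi},\ \Lambda t+\frac{\delta W}2\right\}.
\]
Subtract $S$ from both sides of \eqref{eq:master} and integrate against $\pi$:
\[
\E_\xi(W^+)^r\le W^r+\frac\theta N\sum_i\Big(rW^{r-1}(t_i-W)+\int X_{t_i}\,d\pi\Big).
\]
It remains to show that $\int X_t\,d\pi\le B_t:=t^r-W^r-rW^{r-1}(t-W)$. This is trivial if $t=W=0$. Otherwise, Taylor's formula gives
\[
B_t\ge\frac{r(r-1)}2(t-W)^2\max\{t,W\}^{r-2}.
\]
If $t\le W/\delta$, then $\max\{t,W\}^{r-2}\ge\delta^{2-r}W^{r-2}$. By \eqref{eq:mixture} and $\delta^{r-1}\le r-1$,
\[
\int X_t\,d\pi\le\frac{r\delta}2(t-W)^2W^{r-2}\le B_t .
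\]
If $t>W/\delta$, then $\frac{13}{16}t\le t-W\le t$ and $\Lambda t+\delta W/2\le(\sqrt2+\delta^2/2)t\le\frac32t$. Hence $X_t(S)\le\frac32t\min\{1,\delta t/S\}$, and \eqref{eq:min-integral} gives
\[
\int X_t\,d\pi\le\frac{15}4\delta^{r-1}t^r\le\frac5{16}(r-1)t^r\le\frac{r-1}2\Big(\frac{13}{16}\Big)^2t^r\le B_t .
\]
This proves \eqref{eq:rr}. \hfill$\square$

\subsection{Start-up and conclusion}
Set $(\vartheta,F)=(\theta',(1+\eta)\sigma)$ in case (a) and $(\vartheta,F)=(\theta,\sigma)$ in case (b). By Lemma~\ref{lem:moments}, on the event $\{K\le k\}\in\F_k$,
\begin{equation}\label{eq:recursion}
\E[W_{k+1}^r\mid\F_k]\le(1-\vartheta)W_k^r+\vartheta F^r .
\end{equation}
At iteration $K$ we have $P=\avg h_i(x_0)\le\kappa R^2/2$. Let $t^0=\avg\norm{\eps_i^0}$. Since $4\theta^2/(\nu p)\le1/32$, we also have $Z\le(R+t^0)^2/32$. Hence $W_K^2\le2\kappa R^2+(t^0)^2$ and, as $1\le r\le2$,
\[
W_K^r\le(2\kappa)^{r/2}R^r+\avg\norm{\eps_i^0}^r .
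\]
By Assumption~\ref{as:setup}(i), the activations from iteration $l$ onwards are independent of $(\F_l,e_{i,l})$. So the $r$-th moment of $\norm{e_{i,l}}$ is at most $\tau^r$ even conditionally on the whole activation sequence. That sequence determines $K$ and the first activation times, and thus $\E[\norm{\eps_i^0}^r\mid K]\le\sigma^r\le F^r$. Iterating \eqref{eq:recursion} gives
\begin{equation}\label{eq:conditional}
\E[\norm{x_k}^r\mid K]\le(1-\vartheta)^{k-K}(2\kappa)^{r/2}R^r+F^r
\end{equation}
for $k\ge K$. This also holds for $k<K$, where $\norm{x_k}=R$.

Finally, $K=\max_iG_i$, where $G_i$ is geometric on $\{1,2,\dots\}$ with parameter $p_i$. Summing a geometric series gives $\E(1-p_i/2)^{-G_i}=2$, so
\begin{equation}\label{eq:wait}
\E(1-p/2)^{-K}\le2N .
\end{equation}
Since $(1-\vartheta)^{16}\ge1-16\vartheta\ge1-p/2$, Jensen's inequality gives $\E(1-\vartheta)^{-K}\le(2N)^{1/16}$. Taking expectations in \eqref{eq:conditional} proves both claims. \hfill$\square$

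\section{Proof of Corollary~\ref{cor:zoom}}\label{app:zoom}
(a) Let $E_j=\E\norm{x^{(j)}-x^*}$ and $\sigma_j=\ts+\gamma e^{-2^{j+1}M}$. We apply Proposition~\ref{pr:main}(a) to each run, conditionally on the past. Recall that $e^M=4C_1\ge4$ and $T_\eta\le T/\eta$.

In stage $j$, the first run multiplies the error bound by at most $C_1e^{-2^{j+1}M}\le\frac14e^{-2^jM}$, and adds $2\sigma_j$. The second multiplies it by at most $C_1e^{-2(j+1)M}\le\eta^{(j)}/2\le1$, and adds $(1+\eta^{(j)})\sigma_j$. Thus
\[
E_{j+1}\le\tfrac14e^{-2^jM}E_j+(1+2\eta^{(j)})\sigma_j .
\]
We claim that
\[
E_j\le e^{-(2^j-1)M}(R+4\gamma)+(1+8\eta^{(j)})\ts .
\]
This holds for $j=0$. In the induction step, the terms in $R$ and $\gamma$ sum to at most $e^{-(2^{j+1}-1)M}\big(\frac14(R+4\gamma)+3\gamma\big)$. Since $e^{-2^jM}\le\eta^{(j)}/4$ and $\eta^{(j)}\le2\eta^{(j+1)}$, the coefficient of $\ts$ is at most $1+(2+\frac9{16})\eta^{(j)}\le1+8\eta^{(j+1)}$. The claim follows.

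The first $j$ stages take $2k_0(2^j-1)$ iterations. So the number $j$ of stages completed after $k$ iterations satisfies $2^j\le\ell_k<2^{j+1}$. This gives $\eta^{(j)}\le2\log_2(2\ell_k)/\ell_k$. As $k_0\le73TM$, it also gives $2^jM\ge kM/(4k_0)\ge k/(292T)$. Substituting both bounds proves (a).

(b) Let $\Gamma=\sigma^r-\ts^r$. By convexity, $(\ts+(1-\theta)^{2k}\gamma)^r\le\ts^r+(1-\theta)^{2k}\Gamma$, and this quantity replaces $F^r$ in \eqref{eq:recursion}. The start-up errors have conditional $r$-th moment at most $\ts^r+\Gamma$. Since $K\ge1$,
\[
\sum_{l=K}^{k-1}\theta(1-\theta)^{k-1-l}(1-\theta)^{2l}\le(1-\theta)^{k-1}\le(1-\theta)^{k-K}.
\]
So \eqref{eq:conditional} becomes $\E[\norm{x_k}^r\mid K]\le(1-\theta)^{k-K}\big((2\kappa)^{r/2}R^r+2\Gamma\big)+\ts^r$. We conclude as before, using $\Gamma\le\sigma^r$. \hfill$\square$

\section{Proof of Proposition~\ref{pr:lower}}\label{app:lower}
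The instance is a cyclic version of Nesterov's chain \cite{nesterov}, split between two agents as in \cite{arjevani}. To handle arbitrary methods we rotate it at random and replace the queries by Gaussian vectors, following the idea of the block Krylov reduction in \cite{chewi}. Notation introduced here is local to this appendix.

Let $x_0=0$, $p_1=p$ and $R'=(R^2-\ts^2)^{1/2}$. It suffices to find a random instance for which
\begin{equation}\label{eq:lower-goal}
\big(\E\norm{\hat x-x^*}\big)^2\ge\ts^2+e^{-8-8k/T}R'^2 .
\end{equation}
Indeed, some realization then satisfies \eqref{eq:lower-goal}. The right side is a convex combination of $\ts^2$ and $R^2$, so the claim follows from Jensen's inequality and the concavity of $u\mapsto u^{r/2}$.

\textit{The floor.} On $\R^m\times\R$ take
\[
f_i(y,t)=\lmin\,\varphi_i(y)+\frac{\lmin}2t^2-\varsigma\tau t,\qquad e_{i,k}=(0,\varsigma\tau),
\]
where $\varsigma=\pm1$ is an independent fair sign. The observed gradients do not depend on $\varsigma$, while $t^*=\varsigma\ts$. Hence $\E|\hat t-t^*|\ge\ts$. By convexity of the Euclidean norm, \eqref{eq:lower-goal} follows once we find random $\varphi_i$ whose sum has a minimizer $y^*$ with $\norm{y^*}=R'$ and
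\begin{equation}\label{eq:lower-y}
\E\norm{\hat y-y^*}\ge e^{-4-4k/T}R' .
\end{equation}
We may assume $R'>0$. Let $m$ be even, and let $\mathsf u_j$, $j\in\Z/m\Z$, be the standard basis of $\R^m$. We distinguish which term attains the maximum in the definition of $T$.

\textit{Case 1: $T=1/p$.} Here $p\le\kappa^{-1/2}\le2^{-1/2}$, so $1-p\ge e^{-2p}$. Take $\varphi_i=\frac12\norm y^2$ for $i\ne1$, and $\varphi_1=\frac12\norm y^2\mp NR'\ip{\mathsf u_0}y$ with a fair sign. Then $y^*=\pm R'\mathsf u_0$. With probability $(1-p)^k$ agent $1$ is never active, and the sign stays hidden. Thus $\E\norm{\hat y-y^*}\ge e^{-2k/T}R'$.

\textit{Case 2: $T=\sqrt\kappa$, and Case 3: $T=\sqrt{\kappa/N}/p$.} Let $A_1$ and $A_2$ be the permutation matrices that swap $2j\leftrightarrow2j+1$ and $2j-1\leftrightarrow2j$, respectively, for all $j$. Then $P_l=(I-A_l)/2$ is an orthogonal projection. Let $O$ be a uniformly random orthogonal matrix, and set
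\[
\varphi_i(y)=\frac12\norm y^2+\frac{\kappa-1}2\,y^\top OM_iO^\top y-c\ip{O\mathsf u_0}y .
\]
In Case 2, take $M_i=(P_1+P_2)/2$ for all $i$, and $\psi=(\kappa-1)/2$. In Case 3, take $M_1=P_1$, $M_2=P_2$, all other $M_i=0$, and $\psi=(\kappa-1)/N$. Assumption~\ref{as:costs} holds because $0\preceq M_i\preceq I$.

The vector $y^\circ=O^\top y^*$ solves $(I+\psi(P_1+P_2))y^\circ=c\,\mathsf u_0$, and $((P_1+P_2)y)_j=y_j-\frac12(y_{j-1}+y_{j+1})$. Hence $y^\circ_j$ is proportional to $\varrho^j+\varrho^{m-j}$ for $0\le j<m$, where $\varrho\in(0,1)$ satisfies $\cosh(\ln\varrho)=1+1/\psi$. In particular $\ln(1/\varrho)\le\sqrt{2/\psi}$. We choose $c$ so that $\norm{y^\circ}=R'$.

Condition on the activations and on the method's internal randomness. Let $B$ be the number of activations of agent $1$ in the $k$ iterations. Put $J=k$ in Case 2 and $J=2B+1$ in Case 3.

We reveal $O$ gradually. We maintain a known subspace $\mathcal S$, initially spanned by $\mathsf u_0$, on which $O$ is known. Given all that has been revealed, $O$ is uniform among the orthogonal matrices with that restriction. Two operations preserve this property:
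\begin{itemize}
\item for a known vector $v$, reveal $Ov$ and add $v$ to $\mathcal S$;
\item for a known vector $y$, reveal $O^\top y$ and add it to $\mathcal S$.
\end{itemize}
In the second operation, the component of $O^\top y$ in $\mathcal S^\perp$ has known length and uniformly random direction. Using extra randomness independent of $O$, we realize that direction as the normalized projection onto $\mathcal S^\perp$ of a standard Gaussian vector $\mathsf g$, independent of all that was revealed before. (If the length is zero, $\mathsf g$ is simply a fresh Gaussian vector.) We reveal $\mathsf g$ too. Then $O^\top y\in\mathcal S+\operatorname{span}\{\mathsf g\}$.

At each iteration, apply the second operation to every query $y_i$, and then the first to every $M_iO^\top y_i$, for the active agents $i$. This determines their gradients, and hence the next queries. At the end, apply the second operation to $\hat y$. By induction on the iterations, $O^\top\hat y$ lies in the span of the vectors $\Pi\mathsf u_0$ and $\Pi\mathsf g_l$. Here $\mathsf g_1,\dots,\mathsf g_{Nk+1}$ are i.i.d.\ standard Gaussian, and $\Pi$ ranges over products of at most $k$ factors $A_1,A_2$. In Case 3, at most $B$ of the factors equal $A_1$.

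Since $A_l^2=I$, each such product reduces to an alternating one of length at most $\min\{k,J\}$. An alternating product of length $h$ moves every index by $\pm h$. Therefore
\[
O^\top\hat y\in\mathcal L:=\operatorname{span}\Big(\{\mathsf u_j:|j|\le J\}\cup\{\Pi\mathsf g_l/\sqrt m:\ \Pi\text{ alternating of length}\le k,\ l\le Nk+1\}\Big).
\]

Now let $m\to\infty$; the number of spanning vectors stays fixed. For distinct alternating products and $m>2k$, the permutation $\Pi^\top\Pi'$ has no fixed point. So distinct vectors $\Pi\mathsf g_l/\sqrt m$ have inner products of mean $0$ and variance at most $2/m$. Their squared norms have mean $1$ and variance $2/m$. Their inner products with a deterministic unit vector have mean $0$ and variance $1/m$. Thus the Gram matrix of the spanning family tends to the identity in probability.

Let $y^\circ_{>J}$ be $y^\circ$ with the coordinates $|j|\le J$ set to zero. Its inner products with the spanning family tend to zero in probability, and hence so does its projection on $\mathcal L$. Consequently
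\[
\norm{\hat y-y^*}\ge\operatorname{dist}(y^\circ_{>J},\mathcal L)\ \longrightarrow\ \lim_{m\to\infty}\norm{y^\circ_{>J}}=R'\varrho^{J+1}\sqrt{\frac2{1+\varrho^2}}>R'\varrho^{J+1}
\]
in probability. The law of $\mathcal L$ does not depend on the method, and $J$ takes finitely many values. So for one sufficiently large $m$, every method has $\E\norm{\hat y-y^*}\ge R'\,\E\varrho^{J+1}$.

In Case 2, $\psi\ge\kappa/4$, so $\varrho^{k+1}\ge e^{-(k+1)\sqrt{8/\kappa}}\ge e^{-2-3k/T}$. In Case 3, $\psi\ge\kappa/(2N)$ and $\kappa\ge N$, so by Jensen's inequality
\[
\E\varrho^{2B+2}\ge\varrho^{2pk+2}\ge e^{-(4pk+4)\sqrt{N/\kappa}}\ge e^{-4-4k/T}.
\]
This proves \eqref{eq:lower-y}. \hfill$\square$

\section{Proof of Remark~\ref{rem:unknown}}\label{app:unknown}
Call each waiting period a round, the start-up being the first. Let $J_k$ be the number of rounds completed in $k$ iterations. Across rounds, the method is Algorithm~\ref{alg:main} with all $p_i=1$, so Lemma~\ref{lem:moments} holds pathwise. The corresponding $\vartheta$ is at least $\eta/(36\sqrt\kappa)$. As noted in Appendix~\ref{app:main}, the moment bounds on the errors survive conditioning on the whole activation sequence. Hence
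\[
\E\norm{x_k-x^*}^r\le(2\kappa)^{r/2}R^r\,\E(1-\vartheta)^{J_k-1}+F^r .
\]
The round lengths are i.i.d.\ copies of $K$. Bound \eqref{eq:wait} uses no independence across agents, and gives $\E e^{pK/2}\le2N$. With $s=\vartheta/(2\ln(2N))\le1$, Jensen's inequality gives $\E e^{spK/2}\le e^{\vartheta/2}$. By Markov's inequality for the total length of $j+1$ rounds, $\mathbb P(J_k\le j)\le e^{(j+1)\vartheta/2-spk/2}$. Therefore
\[
\E(1-\vartheta)^{J_k-1}\le\frac{1-e^{-\vartheta}}{1-\vartheta}\sum_{j\ge0}e^{-\vartheta j}\,\mathbb P(J_k\le j)\le\frac{1+e^{\vartheta/2}}{1-\vartheta}\,e^{-spk/2}\le3\exp\Big(-\frac{p\vartheta k}{4\ln(2N)}\Big),
\]
which is the claimed rate. \hfill$\square$

\end{document}
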